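# Interactions with a Binary Exposure without Overlap: Identification and Minimax Estimation under Multiplicative Heredity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimation of an exposure effect normally requires overlap: both exposure levels must occur at every covariate value. This requirement becomes more restrictive as covariates are added. We show that it can be removed in the `sail` model of Bhatnagar et al. (2023), where each interaction is a multiple of a non-linear main effect. Suppose that the covariates have a positive density, that no non-zero main effect has a flat part, and that the exposure rescales each main effect by a positive factor. With no smoothness assumption, the exposure effect is then identified if and only if the exposure is not a function of a single covariate. For weakly dependent covariates, factors bounded away from zero and infinity, and a quantitative non-flatness condition, we bound counterfactual error by observed prediction error. The constant does not depend on the number of covariates. It depends on the exposure mechanism only through the smallest error rate for predicting the exposure from one covariate, and we find the sharp exponent. When this error rate is bounded below, the noise is Gaussian and the sample is large enough, a sequence of convex programs estimates the effect function at the rate $s\{n^{-2\alpha/(2\alpha+1)}+\log(ep/s)/n\}$ for $s$ components of smoothness $\alpha$. For $\alpha\ge1$, no estimator has a better rate even in a randomized trial. The results allow unknown and deterministic exposure rules.

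## 1. Introduction

In observational studies, the variables that modify the effect of an exposure often also decide who is exposed. A clinical guideline, for example, may assign treatment from several measurements with no randomness at all. Standard methods exclude this by assuming that the probability of exposure stays away from zero and one. With many covariates, that assumption forces the two groups to be almost balanced on a typical covariate (D'Amour et al., 2021).

Heredity constraints, which admit an interaction only together with its main effects, are usually motivated by interpretability and power. We show that the multiplicative form of heredity also determines the effect of the exposure in parts of the population where only one exposure level is ever seen. It does so while leaving the main effects nonparametric.

### 1.1. The interaction model

Let $Y$ be a response, $X_E\in\{0,1\}$ an exposure and $X\in[0,1]^p$ a vector of covariates. The strong heredity `sail` model, with general functions in place of fixed basis expansions, is

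$$Y=\beta_0+\sum_{j=1}^p f_j(X_j)+\beta_EX_E+\sum_{j=1}^p\gamma_j\beta_EX_Ef_j(X_j)+\varepsilon .$$

Here $\mathbb E(\varepsilon\mid X,X_E)=0$ and $\mathbb Ef_j(X_j)=0$. All component functions in this paper are square integrable under both Lebesgue measure and the law of $X_j$. With $r_j=1+\gamma_j\beta_E$, the regression functions of the two groups are

$$\mu_0(x)=\beta_0+\sum_jf_j(x_j),\qquad \mu_1(x)=\beta_0+\beta_E+\sum_jr_jf_j(x_j).\tag{1}$$

We treat the ratios $r_j$ as free parameters. A pair $\mu=(\mu_0,\mu_1)$ is *hereditary* if it has the form (1) with all $r_j\neq0$, and *positive* if all $r_j>0$. In a positive pair the exposure does not reverse the effect of any covariate, but the exposure effect $\tau=\mu_1-\mu_0$ may still change sign.

If $\mu_0$ and $\mu_1$ are the conditional means of the potential outcomes and there is no unmeasured confounding, then $\tau$ is the conditional average treatment effect. Its mean $\beta_E$ is the average treatment effect.

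### 1.2. Heredity in place of overlap

Let $\pi(X)=P(X_E=1\mid X)$. This is an unknown measurable function, and it may take only the values 0 and 1. For a set of covariates $J$, let $\pi_J=P(X_E=1\mid X_J)$ and define

$$\eta_k=\min_{|J|\le k}\mathbb E\min(\pi_J,1-\pi_J).$$

Thus $\eta_k$ is the smallest misclassification rate for predicting the exposure from $k$ covariates. In particular, $\eta_1>0$ means that the exposure is not a function of a single covariate.

For a pair of functions $w=(u,v)$, write

$$\|w\|^2=\mathbb E(u^2+v^2),\qquad \|w\|_{\rm obs}^2=\mathbb E\{(1-\pi)u^2+\pi v^2\}.$$

Regression controls the second quantity, while estimation of $\tau$ calls for the first. Our central result, Theorem 2, compares the true positive pair $\mu$ with any other positive pair $\mu'$:

$$\|\mu'-\mu\|^2\le C\,\eta_1^{-2-2/\nu}\,\|\mu'-\mu\|_{\rm obs}^2 .$$

It requires weakly dependent covariates, ratios in a fixed interval $[1/R,R]$, and true main effects that are non-flat with exponent $\nu$. The constant does not depend on $p$ or $\pi$. If negative ratios are allowed, the same bound holds with $\eta_2$ in place of $\eta_1$.

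### 1.3. Toy example

Let $X$ be uniform, and expose exactly the subjects with $X_1>1/2$ and $X_2>1/2$. Overlap fails everywhere, but $\eta_1=1/4$.

If the interactions may have arbitrary shapes, we can add to $\mu_1$ any smooth function of $x_1$ supported in $(0,1/2)$. This changes the average effect and leaves the law of the data unchanged. It also respects the usual heredity rule on supports whenever both main effects are present. Sparsity, additivity, smoothness and that rule therefore do not allow consistent estimation. Under (1), the unexposed subjects reveal the shapes $f_j$, and the exposed subjects reveal the ratios if the shapes have no flat parts.

In general, neither group reveals the shapes. Let $\chi_j=\operatorname{sign}(X_j-1/2)$ and expose the subjects with $\chi_1=\chi_2$. Then $\chi_1+\chi_2$ vanishes among the unexposed and $\chi_1-\chi_2$ vanishes among the exposed. Neither additive regression is identified separately. Since $\eta_1=1/2$, our results for positive pairs still apply.

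### 1.4. Related work

Multiplicative interactions go back to Tukey (1949). Choi et al. (2010) used them to enforce heredity. Bhatnagar et al. (2023) extended this device to basis expansions and stated a fixed-dimensional oracle property, assuming positive definite Fisher information. Convex alternatives include Radchenko and James (2010) and Bien et al. (2013). She et al. (2018) obtained high-dimensional rates under a restricted eigenvalue condition on the design of main effects and interactions. For spline bases, that design can be singular in both toy examples. The minimax theory of sparse additive prediction (Raskutti et al., 2012) concerns the observed distribution.

Minimax theory for heterogeneous effects generally assumes overlap (Kennedy et al., 2024). Without it, root-$n$ estimation of the average effect can fail (Khan and Tamer, 2010). Hansen (2008) requires overlap only given a prognostic score. Cai et al. (2025) give general criteria for identification and estimators for deterministic assignment, with polynomial regression as a leading case. The preprint *Extrapolation beyond overlap* (arXiv:2612.45279) derives minimax rates for extrapolating from a region of overlap. Dong and Ma (2023) study extrapolation of one additive function when the marginal distributions are covered, which fails in our first example.

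The closest work in spirit is Deaner and Kwon (2025). They assume that $\mu_0$ and $\mu_1$ are continuous and comonotone, and extrapolate along the level sets that meet the boundary of the treated region. Pairs of the form (1) with unequal ratios are generally not comonotone. Our argument uses no boundary and covers the whole covariate space. We know of no earlier result giving randomized-trial rates for an infinite-dimensional class of effect functions under such general exposure rules.

One of our tools is the anti-concentration inequality of Miroshnikov and Rogozin (1980). The other, Lemma 2, is a two-dimensional relative of the theorem of Friedgut, Kalai and Naor (2002) that a nearly additive Boolean function nearly depends on one coordinate. Scalar versions for general independent variables are due to Jendrej et al. (2015) and Rubinstein and Safra (2015). We prove our version directly.

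Section 2 describes the estimator and Section 3 states the theory. Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Computation

We observe $n\ge2$ independent copies of $(X,X_E,Y)$. The inputs are a sparsity bound $s\le p$, a smoothness $\alpha$, a small constant $\delta$ and a set $\mathcal R$ of permitted ratios. Put

$$m=\lceil n^{1/(2\alpha+1)}\rceil,\qquad \epsilon_n^2=s\{m+\log(ep/s)\}/n .$$

Let $U,U'$ be independent and uniform on $[0,1]$. For a function $h$ on $[0,1]$, define

$$\operatorname{sd}(h)^2=\operatorname{Var}h(U),\qquad A_\ell(h)=\mathbb E\min\big[1,\{h(U)-h(U')\}^2/\ell^2\big].$$

### 2.1. Fitting by convex relaxation and rounding

Consider the mean-zero piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on $m$ equal cells. Let $\psi$ be the orthonormal basis of this space formed by multiplying Legendre polynomials within cells by discrete cosine vectors across cells. Its entries are bounded by a constant depending only on $\alpha$. Let $\bar\psi_j$ be the sample mean of $\psi(X_j)$.

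A coefficient vector $\theta$ has blocks $\theta_j=(\theta_{j0},\theta_{j1})$, $j=0,\dots,p$. It defines the pair

$$\mu^\theta_e(x)=\theta_{0e}+\sum_{j=1}^p\{\psi(x_j)-\bar\psi_j\}^\top\theta_{je},\qquad e=0,1 .$$

Let $L_n(\theta)$ be the sample mean of $\{Y-\mu^\theta_{X_E}(X)\}^2$, and let

$$\|\theta\|_{(s)}=\max\Big\{\|\theta\|_2,\ s^{-1/2}\sum_{j=0}^p\|\theta_j\|_2\Big\}.$$

Let $\mathcal G$ be a grid of mesh $1/n$ in $\mathcal R$.

**Algorithm 1.** Set $\theta^\circ=0$ and $t=n$. While $t\ge\epsilon_n/\delta^3$, repeat the following steps.

1. Put $\ell=\delta t$ and $\mathcal B=\{\theta:\|\theta-\theta^\circ\|_{(s)}\le2t\}$. Let $\tilde\theta$ minimize $L_n$ over $\mathcal B$.
2. Call $r\in\mathcal G$ admissible for $j\geq1$ if some $\theta\in\mathcal B$ has $\theta_{j1}=r\theta_{j0}$ and $L_n(\theta)\le L_n(\tilde\theta)+\ell^2$. Let $\hat r_j$ minimize $A_\ell\{\psi^\top(\tilde\theta_{j1}-r\tilde\theta_{j0})\}$ over the admissible values.
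3. Let $\hat\theta$ minimize $L_n$ over $\{\theta\in\mathcal B:\theta_{j1}=\hat r_j\theta_{j0}\text{ for all }j\ge1\}$.
4. Obtain the new $\theta^\circ$ by keeping the intercepts and the $s$ largest covariate blocks of $\hat\theta$. Halve $t$.

Return $\hat\mu=\mu^{\theta^\circ}$. If a feasible set is empty, stop and return the current fit.

The output is a hereditary pair. The algorithm solves $O(np\log n)$ convex programs and evaluates as many two-dimensional integrals. It never estimates $\pi$.

Shrinking constraint sets are a familiar device in sparse optimization (Agarwal et al., 2012). The difficulty here is that the relaxed problem in step 1 may be unidentified. Step 2 extracts accurate ratios from any of its solutions.

### 2.2. Refitting for inference

Let $\hat f_j=\psi^\top\theta^\circ_{j0}$ and $\hat r_j$ come from the final iteration, and put $\hat S=\{j:\operatorname{sd}(\hat f_j)>\sqrt{\epsilon_n}\}$. On an independent second sample of size $n$, fit the linear model

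$$w_\zeta=\Big(a+\sum_{j\in\hat S}h_j,\ \ b+\sum_{j\in\hat S}(\hat r_jh_j+d_j\hat f_j)\Big)\tag{2}$$

by ordinary least squares. Each $h_j$ is expanded in the basis above, with $m'=\lceil n/\log^2n\rceil$ cells. The vector $\zeta$ collects $a$, $b$, the $d_j$ and these expansion coefficients.

Let $\check\zeta$ be the estimate and $\hat\Sigma$ the sample Gram matrix, normalized by $n$. Write the second component of (2) minus the first as $\xi(x)^\top\zeta$, and let $\bar\xi$ be the sample mean of $\xi(X)$. Define

$$\check\beta_E=\bar\xi^\top\check\zeta,\qquad \check r_j=\hat r_j+\check d_j,$$

$$\hat\omega_E^2=\sigma^2\bar\xi^\top\hat\Sigma^{-1}\bar\xi+\widehat{\operatorname{Var}}(\hat\mu_1-\hat\mu_0),\qquad \hat\omega_j^2=\sigma^2(\hat\Sigma^{-1})_{d_jd_j}.$$

All sample moments here use the second sample. The noise variance $\sigma^2$ may be replaced by a consistent estimate.

## 3. Theory

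We use four conditions, stated in full in Section A.1.

- **(C1)** The covariates are weakly dependent. Examples are densities bounded above and below, and Markov chains whose initial and transition densities are bounded above and below.
- **(C2)** Each non-zero $f_j$, scaled to unit variance, falls in any interval of length $t$ with probability at most $Kt^\nu$.
- **(C3)** The ratios lie in $\mathcal R$. Either $\mathcal R=[1/R,R]$ and $\eta_1\ge\eta$, or $\mathcal R=\{r:1/R\le|r|\le R\}$ and $\eta_2\ge\eta$.
- **(C4)** The model is $s$-sparse and $\alpha$-Hölder, with Gaussian noise.

The difference $\mu'-\mu$ of two hereditary pairs has the form $w=(u,v)$, with

$$u=a+\sum_jh_j(X_j),\qquad v=b+\sum_j\{\rho_jh_j(X_j)+d_jf_j(X_j)\}.\tag{3}$$

Indeed, take $h_j=f_j'-f_j$, $\rho_j=r_j'$ and $d_j=r_j'-r_j$. The first lemma controls the errors $d_j$ in the ratios.

**Lemma 1.** *Assume (C1), (C2) and $\eta_1\ge\eta>0$. Let $u=\sum_ju_j(X_j)$ and $v=\sum_jv_j(X_j)$ satisfy $\|(u,v)\|_{\rm obs}^2\le D$.*

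*(a) Suppose that for one index $j$ the function $v_j-\rho_ju_j-d_jf_j$ is constant, where $1/R\le|\rho_j|\le R$. Then $\operatorname{sd}(d_jf_j)^2\le C\eta^{-1-2/\nu}D$.*

*(b) If this holds for every $j$, then $\sum_j\operatorname{sd}(d_jf_j)^2\le C\eta^{-1-2/\nu}D$.*

The second lemma controls the errors $h_j$ in the shapes, except on at most two covariates. It makes no assumption on the exposure.

**Lemma 2.** *Assume (C1). Let $w$ have the form (3) with $1/R\le|\rho_j|\le R$. There is a set $J$, containing at most one index with $\rho_j>0$ and at most one with $\rho_j<0$, such that*

$$\sum_{j\notin J}\operatorname{sd}(h_j)^2\le C\Big\{\sum_j\operatorname{sd}(d_jf_j)^2+\|w\|\,\|w\|_{\rm obs}\Big\}.$$

We say that $\mu$ is identified in a class of pairs if every $\mu'$ in the class with $\|\mu'-\mu\|_{\rm obs}=0$ equals $\mu$ almost everywhere. The classes in the next theorem carry no smoothness restriction.

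**Theorem 1 (Identification).** *Let $X$ have an almost everywhere positive density on $[0,1]^p$. Let $\mu$ be hereditary, and suppose that $f_j(U)$ has no atoms whenever $f_j\ne0$.*

*(a) A positive $\mu$ is identified among positive pairs if and only if $X_E$ is not almost surely a function of a single covariate. When identification fails, every real value of $\beta_E$ is compatible with the data.*

*(b) Among all hereditary pairs, $\mu$ is identified unless $X_E$ is a function of a single covariate or has the form $1\{\chi(X_j)=\chi'(X_k)\}$ with $j\ne k$ and $\pm1$-valued $\chi,\chi'$. In the latter case, identification fails if $r_j=-r_k$.*

**Theorem 2 (Observed error controls counterfactual error).** *Assume (C1)–(C3). Every $w$ of the form (3) with all $\rho_j\in\mathcal R$ satisfies*

$$\|w\|^2\le C\eta^{-2-2/\nu}\|w\|_{\rm obs}^2.\tag{4}$$

*In particular, (4) holds for $w=\mu'-\mu$ whenever $\mu'$ is hereditary with ratios in $\mathcal R$. The constant depends only on $K,\nu,R$ and the constants in (C1). If $K\ge6$ and $R\ge2$, the exponent of $\eta$ cannot be improved, even for independent uniform covariates.*

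Only the true pair has to satisfy (C2). Theorem 2 therefore converts a prediction bound for any estimator of the form (1), with ratios in $\mathcal R$, into a bound for $\tau$.

**Theorem 3 (Randomized-trial rate).** *Assume (C1)–(C4). There are constants $\delta,c,C>0$, not depending on $n$, $p$, $s$ or $\pi$, such that the following hold when $n\ge Csm\log(np)\log^2n$.*

*(a) With probability at least $1-C/n$, the output of Algorithm 1 satisfies*

$$\|\hat\mu-\mu\|^2\le Cs\Big\{n^{-2\alpha/(2\alpha+1)}+\frac{\log(ep/s)}n\Big\}.$$

*(b) Let $\alpha\ge1$, $K\ge2$ and $R>1$. Fix any law of $(X,X_E)$ satisfying (C1), for example one with randomized exposure. Then*

$$\inf_{\hat\tau}\sup_\mu P\Big\{\int(\hat\tau-\tau)^2dP_X\ge c\,\epsilon_n^2\Big\}\ge\frac12,$$

*where the supremum is over pairs that satisfy (C2) and (C4) and have ratios in $\mathcal R$.*

**Theorem 4 (Selection and asymptotic normality).** *Assume (C1)–(C4) with fixed constants. Let $s$ be bounded, $\alpha>1/2$ and $\log p=o(\sqrt n)$. Suppose that $\operatorname{sd}(f_j)$ is bounded away from zero on $S=\{j:f_j\ne0\}$. Then $P(\hat S=S)\to1$, and*

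$$\sqrt n(\check\beta_E-\beta_E)/\hat\omega_E\xrightarrow{d}N(0,1),\qquad \sqrt n(\check r_j-r_j)/\hat\omega_j\xrightarrow{d}N(0,1)\quad(j\in S).$$

*The scales $\hat\omega_E$ and $\hat\omega_j$ are bounded away from zero and infinity in probability.*

## 4. Discussion

Under the conditions above, sharing a shape between a main effect and its interaction can replace overlap at the cost of a constant factor. For positive pairs, the remaining condition on the exposure involves only the distributions of the pairs $(X_j,X_E)$.

Two restrictions on the regression cannot simply be dropped. In the first toy example, $r_1$ is unidentified if $f_1$ is constant on $(1/2,1]$. If the two groups are exchanged and $r_1=0$, then $f_1$ is never observed on $(0,1/2)$.

The conclusions rest on model (1), which cannot be fully checked where one exposure level is absent. They are stable under small violations. If the truth is within $\Delta$ in $\|\cdot\|$ of a pair satisfying (C2) and (C3), the triangle inequality shows that (4) acquires only an extra term $C\eta^{-2-2/\nu}\Delta^2$.

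We have not treated discrete covariates or exposures with more than two levels. Algorithm 1 uses known tuning quantities, and we have not studied it numerically. Whether the faster coordinate descent used by `sail` attains the same rate without overlap is not addressed here.

## A. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections A.1–A.5 they depend only on $B,L,K,\nu,R$. Later they may also depend on $\eta,H,\alpha,\sigma$.

### A.1. Regularity conditions

**(C1)** The law $P_X$ has a density with values in $[1/B,B]$ relative to a law $P^\circ$ with two properties.

1. The indices can be partitioned into at most $L$ classes. For each class $I$ there is a random element $W_I$ that determines $(X_j)_{j\notin I}$. Given $W_I$, the $X_j$, $j\in I$, are independent with densities in $[1/B,B]$ on $[0,1]$.
2. $\operatorname{Var}\sum_jh_j(X_j)\le B\sum_j\operatorname{sd}(h_j)^2$ for all $h_1,\dots,h_p$.

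**(C2)** There are $K\ge1$ and $\nu\in(0,1]$ such that $P\{f_j(U)\in T\}\le K\{|T|/\operatorname{sd}(f_j)\}^\nu$ for every non-zero $f_j$ and every interval $T$.

**(C3)** All $r_j$ lie in $\mathcal R$. For some $R\ge1$ and $\eta>0$, either $\mathcal R=[1/R,R]$ and $\eta_1\ge\eta$, or $\mathcal R=\{r:1/R\le|r|\le R\}$ and $\eta_2\ge\eta$.

**(C4)** At most $s$ of the $f_j$ are non-zero. Each has Hölder norm of order $\alpha>0$ at most $H$, and $|\beta_0|,|\beta_E|\le H$. The noise is $N(0,\sigma^2)$ with $\sigma>0$, independent of $(X,X_E)$.

For the Markov chains mentioned in Section 3, the classes are the even and the odd indices, and the variance bound follows from geometric mixing. Condition (C2) holds with $\nu=1/k$ for polynomials of degree $k$. It holds with $\nu=1$ for monotone functions whose slopes are comparable.

Under $P^\circ$, averaging conditional densities shows that $X_j$ has a density in $[1/B,B]$ given any set of other covariates. Conditioning on each $W_I$ also gives the lower bound in

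$$c\sum_j\operatorname{sd}(h_j)^2\le\operatorname{Var}\sum_jh_j(X_j)\le C\sum_j\operatorname{sd}(h_j)^2.\tag{5}$$

Replacing $P_X$ by $P^\circ$, while keeping the function $\pi$, changes probabilities, variances, both squared norms and $\eta_k$ by at most a factor $B$. Hence (5) also holds under $P_X$, and we may assume $P_X=P^\circ$ when proving (6), the two lemmas and (4).

### A.2. Lemma 1 proof

For a random variable $Z$, let $Q(Z,\ell)=\sup_yP(|Z-y|\le\ell)$. We use the following case of the inequality of Miroshnikov and Rogozin (1980). For independent $Z_j$ with independent copies $Z_j'$, and an absolute constant $C$,

$$\sum_j\frac{\mathbb E\min\{1,(Z_j-Z_j')^2/\ell^2\}}{Q(Z_j,\ell)^2}\le\frac C{Q(\sum_jZ_j,\ell)^2}.$$

Write $q_\ell(h)=Q(h(U),\ell)$. For each class $I$, choose a value of $W_I$ at which $P(|u|\le\ell\mid W_I)\ge P(|u|\le\ell)$, and apply the inequality conditionally. Comparing with the uniform law and summing over classes gives, for every additive $u$,

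$$\sum_jA_\ell(u_j)\le\sum_j\frac{A_\ell(u_j)}{q_\ell(u_j)^2}\le\frac C{P(|u|\le\ell)^2}.\tag{6}$$

By (C2), $|f_j(U)-f_j(U')|\ge c\operatorname{sd}(f_j)$ with probability at least $1/2$. Therefore

$$A_\ell(df_j)\ge c\min\{1,\operatorname{sd}(df_j)^2/\ell^2\}\quad\text{for all real }d.\tag{7}$$

Put $g_j=d_jf_j$. We may assume $D>0$, since the case $D=0$ follows by a limit. Exchanging the two groups replaces $(\rho_j,d_j)$ by $(1/\rho_j,-d_j/\rho_j)$, so we may do this freely.

*Step 1: where the unexposed are in the majority, $u_j$ is nearly finite-valued.* Let $k=\lceil4B^2\rceil$, and let $M_j$ consist of the quantiles of $-\sum_{i\ne j}u_i(X_i)$ at levels $1/k,\dots,(k-1)/k$. This variable falls in each component of $\mathbb R\setminus M_j$ with probability at most $1/k$.

The conditional law of $X_{-j}$ given $X_j=x$ has density at most $B^2$ relative to its marginal law. Hence

$$P\{|u|<\operatorname{dist}(u_j(x),M_j)\mid X_j=x\}\le1/4 .$$

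If $\pi_j(x)\le1/2$, then with conditional probability at least $1/4$ we have both $X_E=0$ and $|u|\ge\operatorname{dist}(u_j(x),M_j)$. It follows that

$$\mathbb E\big[1\{\pi_j\le1/2\}\operatorname{dist}(u_j,M_j)^2\big]\le4\|(u,v)\|_{\rm obs}^2.\tag{8}$$

This step did not use (C2).

*Step 2: a small-ball bound.* Let $g_j\ne0$, and let $V$ be any function of $X_{-j}$. Suppose that $\operatorname{dist}(u_j,M_j)\le\ell$ and $|v_j+V|\le\ell$. Then $g_j(X_j)$ lies in one of at most $k$ intervals of length $2(1+R)\ell$ that are determined by $X_{-j}$. By (C2), (8) and Markov's inequality,

$$P(\pi_j\le1/2,\ |v_j+V|\le\ell)\le C_1\big[\{\ell/\operatorname{sd}(g_j)\}^\nu+D/\ell^2\big].\tag{9}$$

*Step 3: part (a).* We have

$$\eta\le P(X_E=1,\pi_j\le1/2)+P(X_E=0,\pi_j\ge1/2).$$

After exchanging the groups if necessary, the first term is at least $\eta/2$. Since $P(X_E=1,|v|>\ell)\le D/\ell^2$, applying (9) with $V=v-v_j$ gives

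$$\eta/2\le C_1\{\ell/\operatorname{sd}(g_j)\}^\nu+(1+C_1)D/\ell^2 .$$

The choice $\ell^2=4(1+C_1)D/\eta$ proves (a).

*Step 4: part (b).* Arrange that $\bar\pi=P(X_E=1)\le1/2$, and note that $\bar\pi\ge\eta$. Put $\ell^2=2D/\bar\pi$ and $x_j=\operatorname{sd}(g_j)/\ell$. By Markov's inequality, $P(|u|\le\ell)$ and $P(|v|\le\ell)$ are both at least $\bar\pi/2$.

Since $A_\ell(g_j)\le2A_\ell(v_j)+2R^2A_\ell(u_j)$, inequalities (6) and (7) give

$$\sum_j\min(1,x_j^2)\le C\bar\pi^{-2}.\tag{10}$$

Now let $x_j\ge1$. Apply (9) with constant $V$ and use $P(\pi_j>1/2)\le2\bar\pi$. This gives $q_\ell(v_j)\le C(x_j^{-\nu}+\bar\pi)$. Also $A_\ell\ge1-q_\ell$, so $q_\ell^{-2}\le1+2A_\ell/q_\ell^2$. By (6) and (10),

$$\sum_{x_j\ge1}\min(x_j^{2\nu},\bar\pi^{-2})\le C\sum_{x_j\ge1}\Big\{1+\frac{A_\ell(v_j)}{q_\ell(v_j)^2}\Big\}\le C\bar\pi^{-2}.$$

Put $y_j=\bar\pi^{1/\nu}x_j$. Because $\nu\le1$, the last display bounds $\sum_{x_j\ge1}\min(1,y_j^2)$ by a constant, and (10) bounds $\sum_{x_j<1}y_j^2$ by a constant.

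Finally, let $z_j=\eta^{1+2/\nu}\operatorname{sd}(g_j)^2/(2D)$. Then $z_j\le y_j^2$, so $\sum_j\min(1,z_j)\le C$. Part (a) gives $\max_jz_j\le C$. Hence $\sum_jz_j\le C$. □

### A.3. Lemma 2 proof

*Step 1: two independent groups of covariates.* Suppose first that the covariates are independent, with arbitrary laws, and that all $\rho_j\in[1/R,R]$. Center $h_j$ and $g_j=d_jf_j$, absorbing the means in $a$ and $b$. Put

$$N=\mathbb E(u^2+v^2),\qquad D=\mathbb E\min(u^2,v^2),\qquad G=\sum_j\mathbb Eg_j^2 .$$

Partition the indices into $I_1$ and $I_2$, and let $V_i=\sum_{j\in I_i}\mathbb Eh_j^2$. We claim that

$$\min(V_1,V_2)\le C(G+\sqrt{DN}),\tag{11}$$

with $C$ depending only on $R$.

By scaling, assume $N=1$. Suppose that $V_1,V_2>0$ and $G+\sqrt D\le\kappa\min(V_1,V_2)$, where $\kappa\le(8R)^{-2}$. We derive a contradiction for small $\kappa$.

Let $u_{(i)}=\sum_{I_i}h_j$ and $v_{(i)}=\sum_{I_i}(\rho_jh_j+g_j)$. Then $\mathbb Ev_{(i)}^2\le(R+1)^2V_i$. Let $\phi$ be non-decreasing with $|\phi(t)|\le|t|$. Conditioning on the other summands and using Chebyshev's association inequality gives $\mathbb E\{h_j\phi(u_{(i)})\}\ge0$ for $j\in I_i$. With the Cauchy–Schwarz inequality for the $g_j$, this yields

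$$\mathbb E\{v_{(i)}\phi(u_{(i)})\}\ge R^{-1}\mathbb E\{u_{(i)}\phi(u_{(i)})\}-\sqrt\kappa\,V_i.\tag{12}$$

We first show that large values carry at most half of $V_i$. Let $M=4R(R+3)$ and $\Lambda=\{|u_{(i)}|>M\}$, so that $P(\Lambda)\le V_i/M^2$. The remainders $u'=u-u_{(i)}$ and $v'=v-v_{(i)}$ are independent of $X_{I_i}$. They have means $a,b$ and second moments at most one. Also $\mathbb E|uv|\le\sqrt D$. Therefore

$$\begin{aligned}\mathbb E(u_{(i)}v_{(i)}1_\Lambda)&=\mathbb E(uv1_\Lambda)-b\,\mathbb E(u_{(i)}1_\Lambda)-a\,\mathbb E(v_{(i)}1_\Lambda)-\mathbb E(u'v')P(\Lambda)\\&\le\{\kappa+(R+3)/M\}V_i .\end{aligned}$$

Applying (12) with $\phi(t)=t1\{|t|>M\}$ gives $\mathbb E(u_{(i)}^21_\Lambda)\le V_i/2$.

Now let $\phi$ clip its argument to $[-M,M]$, and put $Z_i=\phi(u_{(i)})-\mathbb E\phi(u_{(i)})$. By the preceding bound and (12),

$$|Z_i|\le2M,\qquad \mathbb EZ_i^2\le V_i,\qquad \mathbb E(u_{(i)}Z_i)\ge V_i/2,\qquad \mathbb E(v_{(i)}Z_i)\ge V_i/(4R).$$

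The $Z_i$ are independent and centered. Hence only the cross terms of $uv$ contribute to

$$\mathbb E(uvZ_1Z_2)=\mathbb E(u_{(1)}Z_1)\mathbb E(v_{(2)}Z_2)+\mathbb E(v_{(1)}Z_1)\mathbb E(u_{(2)}Z_2)\ge\frac{V_1V_2}{4R}.$$

On the other hand, expanding $u=a+u_{(1)}+u_{(2)}$ gives

$$\|uZ_1Z_2\|_{L^2}\le(1+4M)\sqrt{V_1V_2},$$

and similarly $\|vZ_1Z_2\|_{L^2}\le C\sqrt{V_1V_2}$. Since $|uv|\le\min(|u|,|v|)\sqrt{u^2+v^2}$, the Cauchy–Schwarz inequality gives $\mathbb E(uvZ_1Z_2)\le C\sqrt{DV_1V_2}$.

Together, these bounds imply $\sqrt{V_1V_2}\le C\sqrt D\le C\kappa\min(V_1,V_2)$. This is impossible for small $\kappa$, which proves (11).

*Step 2: dependent covariates.* Let $\Delta$ denote the expression in braces in Lemma 2, and note that $\mathbb E\min(u^2,v^2)\le\|w\|_{\rm obs}^2$.

Fix a class $I$ and let $I^+=\{j\in I:\rho_j>0\}$. Condition on $W_I$ and $X_{I\setminus I^+}$. By Markov's inequality, we can choose their values so that the conditional means of $\min(u^2,v^2)$ and $u^2+v^2$ are at most $3\|w\|_{\rm obs}^2$ and $3\|w\|^2$.

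Order $I^+$ by the conditional variance of $h_j$, and assign its elements alternately to $I_1$ and $I_2$. Then $\min(V_1,V_2)$ is at least half the sum of all these variances except the largest. Conditional variances are within a factor $B$ of the corresponding $\operatorname{sd}^2$. By (11), the sum of $\operatorname{sd}(h_j)^2$ over $I^+$, with one index omitted, is at most $C\Delta$.

At most $L$ indices with $\rho_j>0$ have been omitted. Take two of them, $j$ and $k$, and fix all the other covariates by the same use of Markov's inequality. The conditional density of $(X_j,X_k)$ is at least $B^{-2}$. We may therefore apply (11) under the uniform law on the square, which gives

$$\min\{\operatorname{sd}(h_j)^2,\operatorname{sd}(h_k)^2\}\le C\Delta .$$

Thus all omitted indices but one can be restored to the sum. Replacing $v$ by $-v$ handles the indices with $\rho_j<0$. □

### A.4. Theorem 1 proof

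Suppose that $w=\mu'-\mu\neq0$ and $\|w\|_{\rm obs}=0$. These statements, and the exposure rules in the theorem, depend only on $\pi$ and the null sets of $P_X$. We may therefore take $X$ uniform. Write $w$ as in (3), and choose $R$ so that $1/R\le|\rho_j|\le R$ for all $j$. Suppose that $X_E$ is not a function of one covariate, so $\eta_1>0$.

Fix $j$. After exchanging the groups if necessary, the event $\{X_E=1,\pi_j\le1/2\}$ has positive probability. On this event $v=0$, and by (8) the function $h_j$ takes finitely many values. Thus $d_jf_j(X_j)$ lies in a finite set determined by $X_{-j}$. Since a non-zero $f_j(U)$ has no atoms, $d_jf_j=0$.

Lemma 2 now shows that at most two of the $h_j$ are non-constant. If there are two, their $\rho_j$ have opposite signs. Also $uv=0$ almost surely.

Suppose first that $w$ depends on a single covariate $X_j$. Then $v-\rho_ju$ is constant. This constant is non-zero, because otherwise $uv=0$ would force $w=0$. So $u$ and $v$ never vanish together, and $X_E=1\{u\ne0\}$ is a function of $X_j$. This contradiction proves identification in (a).

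Suppose next that $h_j$ and $h_k$ are both non-constant. Since $\rho_j\ne\rho_k$, we can absorb the intercepts and write

$$u=H_j+H_k,\qquad v=\rho_jH_j+\rho_kH_k,\tag{13}$$

where $H_j-h_j$ and $H_k-h_k$ are constant. Put $\lambda=\rho_k/\rho_j<0$. For almost every value $y$ of $H_k$, the equation $uv=0$ forces the support of $H_j$ to be exactly $\{-y,-\lambda y\}$.

Two distinct such values must satisfy $y'=\lambda y$ and $y=\lambda y'$, so $\lambda=-1$. Hence $H_j$ and $H_k$ both take the values $\pm y$, and $X_E=1\{H_j=H_k\}$. This proves identification in (b).

For the converses, return to the original law. If $X_E=\chi(X_j)$, add $t(\chi,r_j(\chi-1))$ to $\mu$. The result is hereditary with the same ratios and gives the same observed regression. Its $\beta_E$ is shifted by $-t\{r_jP(X_E=0)+P(X_E=1)\}$, which is arbitrary when $r_j>0$. If $X_E=1\{\chi=\chi'\}$ and $r_j=-r_k$, add $t(\chi+\chi',r_j(\chi-\chi'))$ instead. □

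### A.5. Theorem 2 proof

Put $N=\|w\|^2$, $D=\|w\|_{\rm obs}^2\le N$, $G=\sum_j\operatorname{sd}(d_jf_j)^2$ and $\Delta=G+\sqrt{DN}$. Center all the components in (3). Take $J$ from Lemma 2, enlarged to one element if it is empty, and let

$$\bar w=(\bar u,\bar v)=\Big(a+\sum_{j\in J}h_j,\ b+\sum_{j\in J}\rho_jh_j\Big).$$

By Lemma 2 and (5), $\|w-\bar w\|^2\le C\Delta$. Hence $\bar D=\|\bar w\|_{\rm obs}^2\le C\Delta$. We show that

$$\|\bar w\|^2\le C\bar D/\eta.\tag{14}$$

Let $\omega=\min(\pi_J,1-\pi_J)$. The set $J$ can have two elements only when $\mathcal R$ contains negative ratios, so (C3) gives $\mathbb E\omega\ge\eta$. Since $\bar w$ depends only on $X_J$,

$$\mathbb E\{\omega(\bar u^2+\bar v^2)\}\le\bar D,\qquad \mathbb E\min(\bar u^2,\bar v^2)\le\bar D.\tag{15}$$

If $J=\{j\}$, then $b_0=\bar v-\rho_j\bar u$ is constant. The first inequality in (15) gives $\eta b_0^2\le C\bar D$. Pointwise, $\bar u^2+\bar v^2\le C\{\min(\bar u^2,\bar v^2)+b_0^2\}$. Taking expectations proves (14).

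If $J=\{j,k\}$, write $\bar w$ as in (13). Since $|\rho_j-\rho_k|\ge2/R$, we have $H_k^2\le C(\bar u^2+\bar v^2)$. Thus $\mathbb E(\omega H_k^2)\le C\bar D$. Pointwise,

$$H_j^2\le C\{\min(\bar u^2,\bar v^2)+H_k^2\}.$$

Multiply this by $\mathbb E(\omega\mid X_k)\le1$ and take expectations. The right side is at most $C\bar D$. The left side is at least $B^{-2}\eta\,\mathbb EH_j^2$, by the bounds on conditional densities. The same argument applies to $H_k$, and (14) follows.

We have shown that $N\le C(G+\sqrt{DN})/\eta$. Hence $N\le C(G/\eta+D/\eta^2)$, and Lemma 1(b) gives (4).

*Sharpness.* Let $X$ be uniform, $\eta\le1/4$ and $\pi(x)=\frac121\{x_1>1-2\eta\}$. Since $\pi\le1/2$, we have $\eta_1=\eta_2=\eta$. Define

$$f(x)=\begin{cases}x,&x\le1-2\eta,\\ \eta^{-1/2}-\eta^{1/\nu-1}(1-x),&x>1-2\eta.\end{cases}$$

Then $\operatorname{sd}(f)^2\le3$. For every interval $T$,

$$P\{f(U)\in T\}\le\min(1,|T|)+\min(2\eta,\eta^{1-1/\nu}|T|)\le3|T|^\nu .$$

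So (C2) holds with $K=6$. Let the only component of $\mu$ be $f_1=f-\mathbb Ef$, with $r_1=1$. Put $w=(0,f(X_1)-\eta^{-1/2})$. Then $\mu+w$ is hereditary with $r_1'=2$, and

$$\|w\|^2\ge\frac1{8\eta},\qquad \|w\|_{\rm obs}^2\le4\eta^{1+2/\nu}.$$

The ratio of these is at least $\eta^{-2-2/\nu}/32$. □

### A.6. Theorem 3 proof

**Part (a).** Constants written $C$ do not depend on $\delta$. We choose $\delta$ small, and then take the constant in the sample size condition large. For a pair $w$, let $w(i)=w_{X_{E,i}}(X_i)$ be its observed value on subject $i$, and let $\|w\|_n^2=n^{-1}\sum_iw(i)^2$.

*Step 1: approximation.* Obtain $\bar\mu$ from $\mu$ by projecting each $f_j$ on the piecewise polynomials, recentering, and rounding $r_j$ to the nearest $\bar r_j\in\mathcal G$. Write $\bar\mu=\mu^{\theta^*}$. Each active component changes by at most $C(m^{-\alpha}+1/n)$ in supremum norm. By (5),

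$$\|\bar\mu-\mu\|^2\le C\epsilon_n^2,\qquad \sup|\bar\mu_e-\mu_e|^2\le Cs\epsilon_n^2 .$$

Bernstein's inequality gives $\|\bar\mu-\mu\|_n\le C\epsilon_n$ with probability at least $1-e^{-n/s}$.

*Step 2: uniform bounds.* We claim that, with probability at least $1-C/n$, the following hold for all $\theta$:

$$\|\mu^\theta\|\le C\|\theta\|_{(s)},\qquad \|\theta\|_2\le C\|\mu^\theta\|+\delta\|\theta\|_{(s)},\tag{16}$$

$$\big|\|\mu^\theta\|_n^2-\|\mu^\theta\|_{\rm obs}^2\big|\le\delta^2\|\theta\|_{(s)}^2/18,\tag{17}$$

$$\Big|n^{-1}\sum_i\{Y_i-\bar\mu(i)\}\mu^\theta(i)\Big|\le C\epsilon_n\|\theta\|_{(s)}.\tag{18}$$

By Hoeffding's inequality,

$$\max_j\|\bar\psi_j-\mathbb E\psi(X_j)\|_2^2\le Cm\log(np)/n\le\delta^2/s$$

with probability at least $1-1/n$. Let $z_i$ be the feature vector centered at the population means. Then $\mu^\theta(i)=z_i^\top\vartheta$, where $\vartheta$ differs from $\theta$ only in the intercepts and $\|\vartheta-\theta\|_2\le\delta\|\theta\|_{(s)}$. In particular, $\|\vartheta\|_{(s)}\le2\|\theta\|_{(s)}$. By (5), $\|\mu^\theta\|\asymp\|\vartheta\|_2$. This proves (16).

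For (17) we use Theorem 1.1 of Brugiapaglia et al. (2021). Let $z_i\in\mathbb R^d$ be independent copies of a vector $z$ with entries bounded by $b$. Let $\mathcal T$ lie in the $\ell_1$ ball of radius $\sqrt k$. If $\kappa$ is smaller than an absolute constant and $n\ge c_0b^2\kappa^{-2}k\log(ed)\log^2(kb^2/\kappa)$, then with probability at least $1-2e^{-\kappa^2n/(kb^2)}$,

$$\sup_{\vartheta\in\mathcal T}\Big|n^{-1}\sum_i(z_i^\top\vartheta)^2-\mathbb E(z^\top\vartheta)^2\Big|\le c_1\kappa\Big\{1+\sup_{\vartheta\in\mathcal T}\mathbb E(z^\top\vartheta)^2\Big\}.$$

Here $c_0$ and $c_1$ are absolute constants. Take $\mathcal T=\{\|\vartheta\|_{(s)}\le1\}$. Then $b\le C$, $d\le Cnp$, we can take $k=Csm$, and the last supremum is at most $C$. Choosing $\kappa=c\delta^2$ proves (17).

The approximation part of (18) follows from Step 1, (16), (17) and the Cauchy–Schwarz inequality. For the noise part, order the blocks of $\vartheta$ by norm and split them into consecutive sets $S_1,S_2,\dots$ of size $s$. Then

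$$\sum_l\|\vartheta_{S_l}\|_2\le\|\vartheta\|_2+s^{-1/2}\sum_j\|\vartheta_j\|_2\le2\|\vartheta\|_{(s)}.$$

For a set $S'$ of at most $s$ blocks, the vector $n^{-1}\sum_i\varepsilon_iz_{i,S'}$ is Gaussian given the design. Its dimension is at most $Csm$, and its covariance has operator norm at most $C/n$. Gaussian concentration and a union bound show that all these vectors have squared norm at most

$$C\{sm+s\log(ep/s)+\log n\}/n\le C\epsilon_n^2$$

with probability at least $1-1/n$. This proves (18).

*Step 3: the induction.* On this event, we show that

$$\|\theta^\circ-\theta^*\|_{(s)}\le t\tag{19}$$

throughout the algorithm. It holds initially because $\|\theta^*\|_{(s)}\le Cs\le n$.

Suppose that (19) holds and $t\ge\epsilon_n/\delta^3$. Then $\theta^*\in\mathcal B$, and every $\theta\in\mathcal B$ has $\|\theta-\theta^*\|_{(s)}\le3t$. For small $\delta$, we have $\|\bar\mu-\mu\|\le\ell$, and (17) and (18) give

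$$\big|L_n(\theta)-L_n(\theta^*)-\|\mu^\theta-\bar\mu\|_{\rm obs}^2\big|\le\ell^2\qquad(\theta\in\mathcal B).\tag{20}$$

In particular $L_n(\theta^*)\le L_n(\tilde\theta)+\ell^2$, so $\bar r_j$ is admissible for every $j$. Moreover, every $\theta\in\mathcal B$ with $L_n(\theta)\le L_n(\tilde\theta)+\ell^2$ satisfies

$$\|\mu^\theta-\mu\|_{\rm obs}\le3\ell.\tag{21}$$

*Step 4: the ratios.* Put $x_j=|\hat r_j-r_j|\operatorname{sd}(f_j)/\ell$. Let $\theta$ witness the admissibility of $\hat r_j$. The pair $\mu^\theta-\mu$ meets the hypothesis of Lemma 1(a), with $\rho_j=\hat r_j$ and $d_j=\hat r_j-r_j$. By (21), $\max_jx_j\le C$.

To sum these errors, write $\mu^{\tilde\theta}-\mu=(u,v)$ and $e_j=A_\ell(u_j)+A_\ell(v_j)$. Put $\ell'=\ell\sqrt{18/\eta}$. By (21), both $P(|u|\le\ell')$ and $P(|v|\le\ell')$ are at least $\eta/2$. Since $A_\ell\le(\ell'/\ell)^2A_{\ell'}$, inequality (6) gives $\sum_je_j\le C$.

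Up to an additive constant,

$$\psi^\top(\tilde\theta_{j1}-r\tilde\theta_{j0})=(r_j-r)f_j+v_j-ru_j .$$

The value of $A_\ell$ at $r=\hat r_j$ is no larger than at $r=\bar r_j$. Using $A_\ell(h+h')\le2A_\ell(h)+2A_\ell(h')$ and (7), we obtain

$$c\min(1,x_j^2)\le A_\ell\{(r_j-\hat r_j)f_j\}\le C\{e_j+\operatorname{sd}(f_j)^2/(n\ell)^2\}.$$

The right side sums to at most $C$. Together with $\max_jx_j\le C$, this gives

$$\sum_j(\hat r_j-r_j)^2\operatorname{sd}(f_j)^2\le C\ell^2.\tag{22}$$

*Step 5: the shapes.* Obtain $\theta^\dagger$ from $\theta^*$ by replacing $\theta^*_{j1}$ with $\hat r_j\theta^*_{j0}$ for $j\ge1$. At most $s$ blocks change, and $\|\theta^*_{j0}\|_2\le\operatorname{sd}(f_j)$. By (22), $\|\theta^\dagger-\theta^*\|_{(s)}\le C\ell\le t$ for small $\delta$.

Thus $\theta^\dagger$ is feasible in step 3 of the algorithm, and $L_n(\hat\theta)\le L_n(\theta^\dagger)$. By (16) and (20), $\|\mu^{\hat\theta}-\mu\|_{\rm obs}\le C\ell$. The pair $\mu^{\hat\theta}$ is hereditary with ratios in $\mathcal R$, so Theorem 2 gives $\|\mu^{\hat\theta}-\mu\|\le C\ell$. By (16),

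$$\|\hat\theta-\theta^*\|_2\le C\ell+3\delta t\le C\delta t .$$

Step 4 of the algorithm projects onto a set containing $\theta^*$, so it at most doubles this error. The resulting difference has at most $2s+1$ non-zero blocks. Its $\|\cdot\|_{(s)}$ norm is therefore at most $C\delta t\le t/2$ for small $\delta$. This completes the induction.

At termination $t<\epsilon_n/\delta^3$. Part (a) follows from (16), (19) and Step 1.

**Part (b).** We use the standard packing argument for sparse additive models (Raskutti et al., 2012), adapted to respect (C2). Set $\beta_0=0$, $\beta_E=H$ and $r_j=R$ for all $j$. For two such models, put $\Gamma=\sum_j\operatorname{sd}(f_j-f_j')^2$. By (5), their effect functions are at squared distance at least $c\Gamma$. The Kullback–Leibler divergence between the samples is at most $Cn\Gamma$, whatever $\pi$ is.

Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi'|\le1/2$. For $j\le s$, let $f_j$ be the centered version of

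$$c_*\Big\{x+m^{-\alpha}\sum_{k=1}^m b_{jk}\varphi(mx-k+1)\Big\},\qquad b_{jk}\in\{0,1\}.$$

Since $\alpha\ge1$, the derivative lies in $[c_*/2,3c_*/2]$. Hence (C2) holds with $K=2$, and (C4) holds for small $c_*$. The Varshamov–Gilbert lemma gives $e^{csm}$ such models with pairwise $\Gamma\asymp c_*^2sm/n$. For small $c_*$, Fano's inequality gives the lower bound $csm/n$.

It remains to treat the case $\log(ep/s)>m$, where $p/s$ is large. There are $e^{cs\log(ep/s)}$ sets of size $s$ with pairwise symmetric differences at least $s/2$. On each set take

$$f_j(x)=c_*\sqrt{\log(ep/s)/n}\,(x-\mathbb EX_j),$$

and take $f_j=0$ elsewhere. These models satisfy (C2) and (C4), with pairwise $\Gamma\asymp c_*^2s\log(ep/s)/n$. Fano's inequality completes the proof. □

### A.7. Theorem 4 proof

Constants may now depend on the bounds for $s$ and $\min_S\operatorname{sd}(f_j)$. The sample size condition of Theorem 3 holds for large $n$, and $\epsilon_n^2=o(n^{-1/2})$. Condition on a first sample for which the bound of Theorem 3(a) holds. By (5),

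$$\operatorname{sd}(\hat f_j-f_j)+\operatorname{sd}(\hat r_j\hat f_j-r_jf_j)\le C\epsilon_n\quad\text{for all }j .$$

Hence $\hat S=S$ for large $n$, and $|\hat r_j-r_j|\le C\epsilon_n$ on $S$.

Let $w_\zeta^\circ$ be (2) with $\hat f_j$ replaced by $f_j^\circ=f_j-\int f_j$. By (5), $\|w_\zeta^\circ\|$ bounds each $\operatorname{sd}(h_j)$ up to a constant. It then bounds each $|d_j|$, and then the intercepts. Thus $\|w_\zeta^\circ\|\asymp\|\zeta\|_2$, and Theorem 2 gives $\|w_\zeta^\circ\|_{\rm obs}\asymp\|\zeta\|_2$.

Since $\|w_\zeta-w_\zeta^\circ\|\le C\epsilon_n\|\zeta\|_2$, the population Gram matrix $\Sigma$ of (2) has eigenvalues in $[c,C]$. The feature vectors $z_i$ satisfy $\|z_i\|_2^2\le Cm'$, and $m'\log m'=o(n)$. The matrix Chernoff inequality (Tropp, 2012) gives $\|\hat\Sigma-\Sigma\|_{\rm op}=o_P(1)$.

Define $\zeta^*$ by taking $h_j$ to be the projection of $f_j^\circ$, setting $d_j=r_j-\hat r_j$, and matching the intercepts. Because

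$$\hat r_jf_j^\circ+d_j\hat f_j-r_jf_j^\circ=d_j(\hat f_j-f_j^\circ),$$

we have $\|w_{\zeta^*}-\mu\|\le C(m'^{-\alpha}+\epsilon_n^2)=o(n^{-1/2})$. By Markov's inequality, the empirical norm of this error is $o_P(n^{-1/2})$. Least squares is a projection, so in Euclidean norm

$$\check\zeta-\zeta^*=\hat\Sigma^{-1}n^{-1}\sum_iz_i\varepsilon_i+o_P(n^{-1/2}).$$

Given the design, the leading term is $N(0,\sigma^2\hat\Sigma^{-1}/n)$. This proves the claims for $\check r_j$ and $\hat\omega_j$.

Next, $\mathbb E\|\bar\xi-\mathbb E\xi\|_2^2\le Cm'/n\to0$. We have $\|\mathbb E\xi\|_2\ge1$ because of the intercepts, and $\|\mathbb E\xi\|_2\le C$ because $|\mathbb E\xi^\top\zeta|\le\sqrt2\|w_\zeta\|$. Therefore

$$\sqrt n(\check\beta_E-\beta_E)=\bar\xi^\top\hat\Sigma^{-1}n^{-1/2}\sum_iz_i\varepsilon_i+n^{-1/2}\sum_i\{\tau(X_i)-\beta_E\}+o_P(1).$$

Given the design, the first term is centered Gaussian with variance $V_n+o_P(1)$, where $V_n=\sigma^2(\mathbb E\xi)^\top\Sigma^{-1}\mathbb E\xi\in[c,C]$. The second term depends only on the design and is a normalized sum of bounded independent variables. The characteristic function of the total is thus

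$$\exp[-t^2\{V_n+\operatorname{Var}\tau(X)\}/2]+o(1).$$

Finally, $\hat\omega_E^2=V_n+\operatorname{Var}\tau(X)+o_P(1)$, by Theorem 3(a) and the law of large numbers. All the bounds are uniform over the first samples on which we conditioned, and these have probability tending to one. Slutsky's lemma completes the proof. □
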